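\documentclass{llncs}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{algorithm}

\numberwithin{algorithm}{section}
\begin{document}
\pagestyle{headings}
\title{On Wireless Scheduling with Linear Powers:\\ a Proof by Two Greedy Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Tonoyan proved that, in metric spaces with a volume growth bound, SINR scheduling with linear powers has a deterministic constant factor approximation, and that the optimal schedule length is $\Theta(I)$, where $I$ is the measure of interference. We give a short self-contained proof that uses only the triangle inequality and one exchange of summations, and so works in every metric space. Each slot is formed by a forward and a backward greedy sweep. The powers are assumed to exceed the level needed to overcome the noise, and the constants depend only on the path-loss exponent $\alpha$ and the noise-adjusted SINR threshold. When the volume growth exponent is less than $\alpha$, one further integral shows that the backward sweep can be omitted. This recovers the theorem for Tonoyan's own algorithm, with his constants.
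\end{abstract}

\section{Introduction}

In wireless scheduling we are given a set of \emph{links}, each consisting of a sender and a receiver, and must serve all of them in as few time slots as possible. Links that share a slot disturb each other. In the \emph{physical model}, signals decay as a power of the distance, and a message is decoded if its signal to interference plus noise ratio (SINR) reaches a given threshold. We consider \emph{linear powers}, for which every receiver gets the same signal strength from its own sender.

A greedy algorithm easily controls the interference that a link receives from the links chosen before it. The difficulty is the interference from the links chosen after it. Our proof does not estimate this interference. We scan the chosen links again, in reverse order, and discard those that receive too much. We then show that this loses little: every link left out of the slot still receives a constant amount of interference from the links kept in it.

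\medskip
\textit{Related Work and Our Results.}
Fangh\"anel, Kesselheim and V\"ocking~\cite{fkv} introduced the measure of interference $I$. They proved that the optimal schedule length $T$ is $\Omega(I)$, and gave a randomized algorithm that schedules $n$ links in $O(I+\log^2 n)$ slots. Tonoyan~\cite{ton} showed that, under a volume growth condition, first-fit in decreasing order of length gives a feasible schedule of length $O(I)$. Hence first-fit is a constant factor approximation and $T=\Theta(I)$. This is the theorem we prove again; the hardness result of~\cite{ton} is separate and is not treated here. The proof in~\cite{ton} packs balls into concentric rings, estimates the measure of each ring, compares two power sums and sums a zeta series. It takes the lower bound from~\cite{fkv}.

Another route is the theorem of Bang-Jensen and Halld\'orsson~\cite{bjh}: a digraph of maximum weighted in-degree $\Delta$ can be split into $\lfloor 2\Delta+1\rfloor$ parts, each inducing weighted in-degrees below~$1$. With~\cite{fkv} this gives $T=\Theta(I)$ in every metric space, so we do not claim that generality as new. The standard proof of such bounds reweights the vertices by a Perron--Frobenius eigenvector and then locally optimizes a coloring (see, e.g.,~\cite{ks}). To turn it into an algorithm one must also compute the weights and bound the number of improvement steps.

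Our proof needs no packing argument, eigenvector or local search, and it relies on no outside result. It occupies Sections~\ref{S:aux} and~\ref{S:alg}, including the lower bound, and gives a deterministic constant factor approximation and $T=\Theta(I)$ for fixed model parameters (Theorem~\ref{T:main}). Section~\ref{S:ff} is needed only for the further assertion that first-fit itself suffices under the growth condition.

Several ideas are borrowed. The forward sweep and the final count of slots are from~\cite{ton}. The pair of sweeps is a weighted form of the Chv\'atal--Lov\'asz construction of a quasi-kernel, an independent set that reaches every vertex of a digraph within two steps~\cite{cl} (see~\cite[Section~2]{egmst}). Sweeps in opposite orders also appear in the signal strengthening of~\cite{hw}. Lemma~\ref{L:three} adapts the ``3G inequality'' of potential theory, and Lemma~\ref{L:dom} is an analogue of the domination principle for quasi-metric kernels (see~\cite{gv}). The lower bound uses the familiar comparison with a nearest link (see, e.g.,~\cite[Lemma~3.4]{hm}). What we add is that, for linear powers, the two steps of Chv\'atal and Lov\'asz collapse into one.

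\section{Formal Definition of the Problem}\label{S:def}

Let $L=\{1,\dots,n\}$ be a set of links. The sender $s_v$ and the receiver $r_v$ of a link $v$ are points of a metric space $(X,d)$. Write $d_{wv}=d(s_w,r_v)$, and let $\ell_v=d_{vv}>0$ be the length of $v$. Given a path-loss exponent $\alpha>0$, the sender $s_v$ uses the power $P_v=c_l\ell_v^\alpha$. A set $S\subseteq L$ is \emph{feasible} if
\[
\frac{P_v}{\ell_v^\alpha}\geq\beta_0\Bigl(N+\sum_{w\in S\setminus\{v\}}\frac{P_w}{d_{wv}^\alpha}\Bigr)\qquad\text{for all }v\in S,
\]
where $\beta_0>1$ is the SINR threshold and $N\geq0$ is the noise. A \emph{schedule} is a partition of $L$ into feasible sets, called \emph{slots}. Its \emph{length} is the number of slots, and $T$ denotes the minimum length.

As in~\cite{ton}, we absorb the noise into the threshold: we assume $c_l>\beta_0N$ and define $\beta>1$ by $1/\beta=1/\beta_0-N/c_l$.

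\begin{definition}
For distinct links $w,v$ put $D_{wv}=\max\{\ell_w,d_{wv}\}$. The \emph{affectances} of $v$ by the link $w$ and by a set $S$ are
\[
a(w,v)=\Bigl(\frac{\ell_w}{D_{wv}}\Bigr)^\alpha,\qquad a_S(v)=\sum_{w\in S\setminus\{v\}}a(w,v).
\]
\end{definition}

Using $D_{wv}$ in place of $d_{wv}$ truncates each term at $1$, which does not change the comparison of a sum with a number less than $1$. So $S$ is feasible if and only if $a_S(v)\leq1/\beta$ for all $v\in S$.

\section{Auxiliary Facts}\label{S:aux}

For links $u,x$ with $\ell_x\leq\ell_u$, the triangle inequality gives
\begin{equation}\label{E:sep}
\min\{d_{xu},\,d(s_x,s_u)\}\geq d_{ux}-2\ell_u .
\end{equation}

The next lemma compares the effect of $x$ on $v$ through an intermediate link $u$ with its direct effect.

\begin{lemma}\label{L:three}
If $u,x,v$ are distinct links, $\ell_x\leq\ell_u$ and $d_{ux}\geq3\ell_u$, then
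\begin{equation}\label{E:three}
a(x,u)\,a(u,v)\leq5^\alpha\,a(x,v)\bigl(a(u,x)+a(u,v)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By~(\ref{E:sep}), $d_{xu}\geq d_{ux}/3\geq\ell_u\geq\ell_x$. In particular $D_{xu}=d_{xu}$ and $D_{ux}=d_{ux}$. Also $D_{xv}\leq d_{xu}+\ell_u+d_{uv}\leq2d_{xu}+D_{uv}$. Therefore
\[
\left(\frac{a(x,u)\,a(u,v)}{a(x,v)}\right)^{1/\alpha}
=\frac{\ell_uD_{xv}}{d_{xu}D_{uv}}
\leq\frac{2\ell_u}{D_{uv}}+\frac{3\ell_u}{d_{ux}}
\leq5\max\{a(u,v),a(u,x)\}^{1/\alpha}.
\]
Raising to the power $\alpha$ gives~(\ref{E:three}).\qed
\end{proof}

\section{The scheduling algorithm}\label{S:alg}

\subsection{Formulation of the algorithm}

Fix any $c\geq\max\{3,(2\beta)^{1/\alpha}\}$ and put $\varepsilon=c^{-\alpha}$, so that $1/\beta-\varepsilon\geq\varepsilon$.

\renewcommand{\labelenumi}{\arabic{enumi}.}
\renewcommand{\labelenumii}{\arabic{enumi}.\arabic{enumii}}
\begin{algorithm}[H]
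\caption{Scheduling by two sweeps.}\label{A:two}
\begin{enumerate}
\item Number the links so that $\ell_1\geq\ell_2\geq\dots\geq\ell_n$, and set $R\leftarrow L$.
\item While $R\neq\emptyset$, perform the following \emph{round}, starting from $S=F=\emptyset$:
\begin{enumerate}
\item \emph{Forward sweep:} for $x\in R$ in increasing order of index, add $x$ to $S$ if $a_S(x)\leq\varepsilon$.
\item \emph{Backward sweep:} for $u\in S$ in decreasing order of index, add $u$ to $F$ if $a_F(u)\leq1/\beta-\varepsilon$.
\item Output $F$ as the next slot, and set $R\leftarrow R\setminus F$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Each sweep accepts the first link it examines. So there are at most $n$ rounds, and the algorithm takes $O(n^3)$ operations.

\subsection{Correctness of the algorithm}

\begin{theorem}\label{T:feas}
Every slot produced by Algorithm~\ref{A:two} is feasible.
\end{theorem}
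\begin{proof}
A link $v\in F$ receives affectance at most $\varepsilon$ from the links of $F$ with smaller index, by the forward test. It receives at most $1/\beta-\varepsilon$ from those with larger index, by the backward test.\qed
\end{proof}

\subsection{The approximation ratio}

\begin{definition}[\cite{fkv}]
For a set $S$ of links and a node $p$ (a sender or a receiver), let
\[
I_p(S)=\sum_{w\in S}\left(\frac{\ell_w}{\max\{\ell_w,d(s_w,p)\}}\right)^\alpha,\qquad I=\max_pI_p(L).
\]
\end{definition}

We first prove the lower bound of~\cite{fkv}.

\begin{theorem}\label{T:lower}
$I\leq(1+3^\alpha/\beta)\,T$.
\end{theorem}
\begin{proof}
Fix $p$ and a slot $S$ of an optimal schedule. Let $u\in S$ be a link whose receiver is nearest to $p$. For every other $w\in S$,
\[
d_{wu}\leq d(s_w,p)+d(p,r_w)\leq2d(s_w,p)+\ell_w,
\]
so $D_{wu}\leq3\max\{\ell_w,d(s_w,p)\}$. Hence $I_p(S)\leq1+3^\alpha a_S(u)\leq1+3^\alpha/\beta$. Now sum over the $T$ slots.\qed
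\end{proof}

The main step is that each slot substantially affects every link that it leaves unscheduled.

\begin{lemma}\label{L:dom}
After the two sweeps of a round, every $v\in R\setminus F$ satisfies $a_F(v)\geq\varepsilon/(3\cdot5^\alpha)$.
\end{lemma}
\begin{proof}
In this proof set $a(u,u)=\varepsilon$ for every $u$, and let $A=\sum_{u\in S}a(u,v)$. Then
\[
A\geq\varepsilon,\qquad
\sum_{x\in F,\ x\geq u}a(x,u)\geq\varepsilon\quad(u\in S),\qquad
\sum_{u\in S,\ u\leq x}a(u,x)\leq2\varepsilon\quad(x\in S).
\]
Indeed, each of the first two sums either contains a diagonal term or concerns a link that the corresponding sweep rejected. The third bound is the forward test plus the diagonal term.

Inequality~(\ref{E:three}) holds whenever $u\in S$, $x\in F$ and $u\leq x$. It is trivial if $u=x$ or $u=v$. Otherwise $a(u,x)\leq\varepsilon$ gives $d_{ux}\geq c\ell_u\geq3\ell_u$, and Lemma~\ref{L:three} applies. Consequently
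\begin{align*}
\varepsilon A
&\leq\sum_{u\in S}\ \sum_{x\in F,\ x\geq u}a(x,u)\,a(u,v)\\
&\leq5^\alpha\sum_{x\in F}a(x,v)\sum_{u\in S,\ u\leq x}\bigl(a(u,x)+a(u,v)\bigr)
\leq5^\alpha a_F(v)\,(2\varepsilon+A)\leq3\cdot5^\alpha a_F(v)\,A .
\end{align*}
Divide by $A$.\qed
\end{proof}

\begin{theorem}\label{T:main}
In every metric space and for every $\alpha>0$, Algorithm~\ref{A:two} outputs a schedule whose length $t$ satisfies
\[
\frac{I}{1+3^\alpha/\beta}\leq T\leq t\leq3(5c)^\alpha I .
\]
Thus, for $c=\max\{3,(2\beta)^{1/\alpha}\}$ and with constants depending only on $\alpha$ and $\beta$,
a)~the algorithm is a constant factor approximation, and
b)~$T=\Theta(I)$.
\end{theorem}
\begin{proof}
The first two inequalities are Theorems~\ref{T:lower} and~\ref{T:feas}. Let $v$ be a link of the last slot, and put $\delta=\varepsilon/(3\cdot5^\alpha)$. By Lemma~\ref{L:dom}, each earlier slot affects $v$ by at least $\delta$, so
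\begin{equation}\label{E:count}
I\geq I_{r_v}(L)=1+a_L(v)\geq1+(t-1)\delta\geq t\delta .
\end{equation}
This is the third inequality.\qed
\end{proof}

\section{On first-fit in fading metrics}\label{S:ff}

The algorithm of~\cite{ton}, which we call \emph{first-fit}, takes the links in the order $1,\dots,n$ and puts each into the first slot that affects it by at most $c^{-\alpha}$. If we fill its slots one after another, we obtain exactly Algorithm~\ref{A:two} with the backward sweep replaced by $F\leftarrow S$. We now show that this replacement is safe in the setting of~\cite{ton}.

There $X$ carries a measure $\mu$, positive and finite on open balls, and there are constants $K,m\geq1$ such that
\begin{equation}\label{E:growth}
\frac{\mu(B(p,\rho))}{\mu(B(p',\rho'))}\leq K\Bigl(\frac{\rho}{\rho'}\Bigr)^m
\end{equation}
for any two balls. We need this only for $\rho\geq\rho'$.

\begin{lemma}\label{L:later}
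Assume~(\ref{E:growth}), $\alpha>m$ and $c\geq3$. Let $S$ be the result of a forward sweep, $v\in S$, and $S^-=\{w\in S:w>v\}$. Then
\[
a_{S^-}(v)\leq\frac{c_1}{(c-2)^\alpha},\qquad\text{where } c_1=\frac{3^mK\alpha}{\alpha-m}.
\]
\end{lemma}
\begin{proof}
Scale the metric so that $\ell_v=1$, and put $q=c-2$. For $u<x$ in $S$ we have $d_{ux}\geq c\ell_u$, so both distances on the left of~(\ref{E:sep}) are at least $q\ell_u$. Thus $d_{wv}\geq q$ for $w\in S^-$, and the balls $B(s_w,q\ell_w/2)$, $w\in S^-$, are disjoint.

Let $\rho\geq q$. Since $\ell_w\leq1$, the balls with $d_{wv}\leq\rho$ lie in $B(r_v,3\rho/2)$. By~(\ref{E:growth}), each takes up a fraction at least $K^{-1}(q\ell_w/(3\rho))^m$ of its measure. As $\ell_w^\alpha\leq\ell_w^m$, the sum of $\ell_w^\alpha$ over these links is at most $K(3\rho/q)^m$. Hence
\[
a_{S^-}(v)=\sum_{w\in S^-}\ell_w^\alpha\int_{d_{wv}}^\infty\frac{\alpha\,d\rho}{\rho^{\alpha+1}}
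\leq\int_q^\infty K\Bigl(\frac{3\rho}{q}\Bigr)^m\frac{\alpha\,d\rho}{\rho^{\alpha+1}}=\frac{c_1}{q^\alpha},
\]
as claimed.\qed
\end{proof}

\begin{theorem}\label{T:ff}
a)~For every $c>1$, first-fit splits $L$ into at most $c^\alpha I\leq c^\alpha(1+3^\alpha/\beta)\,T$ sets.
b)~If~(\ref{E:growth}) holds, $\alpha>m$ and $c\geq(\beta(c_1+1))^{1/\alpha}+2$, then all these sets are feasible.
\end{theorem}
\begin{proof}
a)~A link of the last set was rejected by all earlier sets, so~(\ref{E:count}) holds with $\delta=c^{-\alpha}$. Then apply Theorem~\ref{T:lower}.

b)~Here $c\geq3$. The forward test and Lemma~\ref{L:later} give $a_S(v)\leq c^{-\alpha}+c_1(c-2)^{-\alpha}\leq1/\beta$ for every $v\in S$.\qed
\end{proof}

Theorem~\ref{T:ff} contains Theorems~1 and~3 of~\cite{ton}. With $\theta=m+1-\lceil m\rceil\in(0,1]$, the hypotheses for feasibility there are $\alpha>m/\theta$ and $c\geq(\beta(c_0+1))^{1/\alpha}+3$, where
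\[
c_0=3^\alpha\cdot\bigl(2\lceil m\rceil K^2\bigr)^{\alpha/m}\cdot\frac{\alpha}{\alpha-m/\theta}.
\]
They imply ours, because $m/\theta\geq m$ and $c_0\geq c_1$ factor by factor. The proof of Theorem~\ref{T:ff} does not use Lemmas~\ref{L:three} and~\ref{L:dom}.

\begin{remark}
Without the backward sweep, some assumption on the metric is unavoidable. Glue $n$ half-lines at their origins. On the $j$-th one, place $s_j$ at distance $cj^{1/\alpha}$ from the origin and $r_j$ one unit further out. The earlier links affect link $j$ by at most $(j-1)/(c^\alpha j)$, so first-fit puts all links into one set. But $a_L(1)\geq(3c)^{-\alpha}\sum_{j=2}^n1/j$, which is unbounded.
\end{remark}

\end{document}
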